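# Optimal Last Iterate Exponents of Stochastic Popov Method with Deterministic Stepsizes under $p$-Quasi Sharpness, $1\le p<2$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the last iterate of the stochastic Popov method, run with deterministic stepsizes, can converge in mean square for variational inequalities with $p$-quasi sharp operators, $1\le p<2$. The operator grows at most linearly in the distance to the solution set, and the noise has a bounded moment of order $q\ge2$. Vankov, Nedić and Sankar proved an $O(1/K)$ bound for $q=2$ on compact sets. We show that no deterministic stepsizes improve its noise term by more than a constant factor.

When the number $K$ of iterations is known, the best worst-case rate is $K^{-\min\{q-1,\,1/(p-1)\}}$. For $p>1$ our bounds match in all problem parameters, and the method reaches the information-theoretic limit $K^{-1/(p-1)}$ exactly when $1/p+1/q\le1$. When $K$ is unknown, the best exponent on compact sets is $\min\{q-1,2/p\}$. We also find the best exponent on unbounded sets for Robbins–Monro stepsizes. There, under finite variance alone, convergence can be arbitrarily slow. All results also hold for the stochastic projection method.

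## 1 Introduction

Stochastic variational inequalities (SVIs) describe optimization problems and games in which the operator is observed through noisy samples. The method of Popov (1980) is a standard way to solve them, because it extrapolates while drawing only one sample per iteration.

To analyze this method without monotonicity, Vankov et al. (2023) introduced *$p$-quasi sharp* operators, which satisfy $\langle F(u),u-u^*\rangle\ge\mu\,\mathrm{dist}^p(u,U^*)$ for every $u^*$ in the solution set $U^*$. For noise with variance at most $\sigma^2$, they proved two results that cover $p<2$.

Their Theorem 3.3 gives almost sure convergence under linear growth and, if $U^*$ is bounded, mean-square convergence with no rate. Their Theorem 3.8 treats a continuous operator bounded by $D$ on a compact set of diameter $R$. Up to a faster decaying term, it gives
$$\mathbb E[\mathrm{dist}^2(u_K,U^*)]=O\left(\frac{(\sigma^2+D^2)R^{2(2-p)}}{\mu^2K}\right).\tag{1}$$

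There is reason to think that (1) is loose. Its proof reduces $p<2$ to $p=2$, which discards the stronger pull near the solution. For convex minimization with growth exponent $p$ and light-tailed noise, the optimal squared distance is $K^{-1/(p-1)}$ up to logarithms (Ramdas and Singh, 2013), and this is much smaller than $1/K$.

We show that the noise term in (1) is nevertheless sharp for this method. The obstacle is a single large sample, drawn when the remaining stepsizes are too small to undo its effect. Measuring this effect precisely tells us how many moments of the noise each faster rate requires.

### 1.1 Our contributions

Throughout, $1\le p<2$, the noise has a bounded moment of order $q\in[2,\infty)$, and the operator grows at most linearly in $\mathrm{dist}(u,U^*)$. Stepsizes are deterministic and need not be monotone. The error is $\mathbb E[\mathrm{dist}^2(u_K,U^*)]$. Table 1 collects the exponents.

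- **Known horizon.** For $p>1$ we determine the best worst-case error up to constants depending only on $p$ and $q$. For $p=1$ we determine its order as $K\to\infty$ (Theorem 3.2). The $\sigma^2$ part of (1) is sharp, even for a constant operator on an interval. The $D^2$ part can be improved, and neither compactness nor continuity is needed.
- **A moment threshold.** For $p>1$, the method attains the rate $K^{-1/(p-1)}$ if and only if $q$ is at least the Hölder conjugate of $p$ (Corollary 3.3).
- **Unknown horizon, compact set.** A single infinite stepsize sequence has best exponent $\min\{q-1,2/p\}$ (Theorem 3.5). Hence not knowing $K$ costs a power of $K$ whenever $q>1+2/p$.
- **Unknown horizon, unbounded set.** We find the best exponent for Robbins–Monro stepsizes (Theorem 3.6). For $q=2$ convergence can be arbitrarily slow, so no rate can be added to the mean-square statement of Vankov et al. (2023, Theorem 3.3) when $p<2$.

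| Setting | Vankov et al. (2023), $q=2$ | Best exponent, $q\ge 2$ |
|---|---|---|
| $K$ known, compact or unbounded $U$ | $1$ (compact $U$) | $\min\{q-1,\ 1/(p-1)\}$ |
| $K$ unknown, compact $U$ | $1$ | $\min\{q-1,\ 2/p\}$ |
| $K$ unknown, unbounded $U$, Robbins–Monro stepsizes | no rate | $\min\{\eta/2,\ 2\eta/(2+p\eta)\}$ |

*Table 1: Supremum of the exponents $\lambda$ for which deterministic stepsizes guarantee error $O(K^{-\lambda})$. Here $\eta=(q-2)/(2-p)$ and $1/0=\infty$. For $p=3/2$ and $q=3$, the three values are $2$, $4/3$ and $4/5$.*

### 1.2 Related Work

Rates of order $1/K$ for single-call methods are known under strong monotonicity (Hsieh et al., 2019) and quasi-strong monotonicity (Choudhury et al., 2023). Vankov et al. (2024) analyze clipped methods for quasi sharp operators, with rates for $p\ge2$. For quasi sharp SVIs with $p<2$, (1) is the best published mean-square bound that we know of.

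In convex minimization, multistage methods exploit growth conditions (Ramdas and Singh, 2013; Juditsky and Nesterov, 2014; Xu et al., 2017). Their guarantees for $p<2$ use light-tailed samples and localize each stage, for example by projecting onto shrinking balls. Johnstone and Moulin (2020) obtain fast rates without noise by stepsize choice alone. Closest to our upper bounds, Davis et al. (2019) show that geometric step decay converges linearly on sharp functions under a second moment condition, with a prescribed failure probability. Our known-horizon schedule is a form of step decay. Its stage lengths are chosen so that the failure events are also controlled in mean square.

Rare large samples are a familiar tool in lower bounds for unclipped methods (Sadiev et al., 2023; Fatkhullin et al., 2025). Beretta et al. (2026) size such a sample by the number of remaining updates. Peng et al. (2026) show that an unknown horizon has a cost in convex optimization with heavy-tailed noise. We are not aware of earlier work that gives the exponents in Table 1, even for stochastic gradient descent.

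Our martingale estimate uses the truncation idea of Fuk and Nagaev (1971). The lower bound of order $K^{-1/(p-1)}$ follows standard arguments (Nemirovski and Yudin, 1983; Ramdas and Singh, 2013) and is included for completeness.

Section 2 states the problem and the assumptions. Section 3 presents the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Variational Inequality Problem

Let $U\subseteq\mathbb R^m$ be closed and convex, and let $F(u)=\mathbb E[\Phi(u,\xi)]$ be a measurable operator on $U$. We assume that the solution set
$$U^*=\{u^*\in U:\ \langle F(u^*),u-u^*\rangle\ge0\ \text{ for all }u\in U\}$$
is nonempty and closed.

Let $\xi_0,\xi_1,\dots$ be independent copies of $\xi$, and write $\Phi_k=\Phi(h_k,\xi_k)$. Starting from a deterministic point $h_0=u_0\in U$, the stochastic Popov method is
$$u_{k+1}=P_U(u_k-\alpha_k\Phi_k),\qquad h_{k+1}=P_U(u_{k+1}-\alpha_{k+1}\Phi_k),\tag{2}$$
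where the stepsizes $\alpha_k>0$ are deterministic. The stochastic projection method sets $h_{k+1}=u_{k+1}$ instead. Every statement and proof below applies to both methods. We write $\mathbb E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$, and $x_+=\max\{x,0\}$.

**Assumption 2.1.** For some $q\in[2,\infty)$ and $\sigma>0$, the errors $e_k=\Phi_k-F(h_k)$ satisfy $\mathbb E_k[e_k]=0$ and $\mathbb E_k\|e_k\|^q\le\sigma^q$.

**Assumption 2.2.** For some $p\in[1,2)$ and $\mu>0$,
$$\langle F(u),u-u^*\rangle\ge\mu\,\mathrm{dist}^p(u,U^*)\qquad\text{for all }u\in U,\ u^*\in U^*.$$

Averaging this inequality over two solutions, at a point $u$ between them, shows that $U^*$ is convex.

**Assumption 2.3.** For some $R>0$ and $D\ge\mu R^{p-1}$, we have $\mathrm{dist}(u_0,U^*)\le R$ and
$$\|F(u)\|\le D\max\{1,\ \mathrm{dist}(u,U^*)/R\}\qquad\text{for all }u\in U.$$

Assumption 2.3 covers bounded operators on compact sets. It also covers the linear growth condition $\|F(u)\|\le C\|u\|+D_0$ when $U^*$ is bounded.

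Nothing is lost by excluding $p<1$. Quasi sharpness gives $\|F(u)\|\ge\mu\,\mathrm{dist}^{p-1}(u,U^*)$ outside $U^*$, so for $p<1$ the growth condition would force $U=U^*$.

The following scalar problem supplies all of our lower bounds for an unknown horizon.

**Example 2.4.** Let $U=[0,1]$ or $U=[0,\infty)$, and let $u_0=1$. Let $F(u)=u^{p-1}$, with $F\equiv1$ when $p=1$, and let $\Phi(u,\xi)=F(u)+\xi$ with $\xi$ symmetric. The operator is continuous and monotone, $U^*=\{0\}$, and Assumptions 2.2 and 2.3 hold with $\mu=R=D=1$.

We call the noise *Pareto of index $r>2$* if $\mathbb P(|\xi|\ge z)=(4/z)^r$ for $z\ge4$. Such noise satisfies Assumption 2.1, with some $\sigma$, whenever $q<r$.

## 3 Last Iterate Convergence Analysis

Define
$$\kappa=\frac{D+\sigma}{\mu R^{p-1}}\ge1,\qquad w_k=\big(\mathrm{dist}^2(u_k,U^*)+\|h_k-u_k\|^2\big)^{1/2},\qquad c_0=2^{-11}.$$
Dividing points by $R$, dividing samples by $\mu R^{p-1}$ and multiplying stepsizes by $\mu R^{p-2}$ reduces any problem to $\mu=R=1$ and leaves $\kappa$ unchanged. We write $\lesssim$ and $\asymp$ for relations that hold up to positive constants depending only on $p$, $q$ and, where it appears, $\lambda$.

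All upper bounds rest on the next lemma. It is a recursion for $w_k$ rather than $w_k^2$, so a large sample enters it linearly.

**Lemma 3.1.** *Let Assumptions 2.1–2.3 hold with $\mu=R=1$. Suppose $\alpha_{k+1}\le8\alpha_k$, and put $\gamma_k=67\kappa^2\alpha_k^2$. There is a function $\zeta_k$ of $\xi_0,\dots,\xi_k$ with $\mathbb E_k\zeta_k=0$ and $\mathbb E_k|\zeta_k|^q\le(18\sigma\alpha_k)^q$ such that*
$$w_{k+1}\le\max\Big\{(1+\gamma_k)w_k-\tfrac1{16}\alpha_k\rho^{p-1},\ \rho\Big\}+\zeta_k$$
*for every $\rho>0$ satisfying*
$$\kappa^2\alpha_k\le c_0\min\{1,\rho\}^p.\tag{3}$$

### 3.1 Convergence Rates for a Known Horizon

For fixed $p,q,\mu,R,D,\sigma$ and $K\ge1$, let
$$\mathcal E_K=\inf_{\alpha_0,\dots,\alpha_{K-1}>0}\ \sup\ \mathbb E[\mathrm{dist}^2(u_K,U^*)].$$
The supremum is over all problems and initial points, in all dimensions, that satisfy Assumptions 2.1–2.3 with these parameters.

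**Theorem 3.2.** *(a) If $1<p<2$, then*
$$\mathcal E_K\asymp\min\left\{R^2,\ \Big(\frac{D^2+\sigma^2}{\mu^2K}\Big)^{\frac1{p-1}}+\frac{\sigma^qR^{2-q(p-1)}}{\mu^qK^{q-1}}\right\}.\tag{4}$$

*(b) If $p=1$, then for every $\lambda\ge1$,*
$$\min\Big\{1,\frac{\sigma^q}{\mu^qK^{q-1}}\Big\}\lesssim\frac{\mathcal E_K}{R^2}\lesssim\Big(\frac{\kappa^2}{K}\Big)^\lambda+\frac{\sigma^q}{\mu^qK^{q-1}}.$$

*The lower bounds already hold on compact sets of diameter at most $R$. The term of order $K^{1-q}$ is forced by the constant operator $F\equiv\mu R^{p-1}$ on $[0,R]$, with additive noise whose law depends on the stepsizes.*

For $q=2$, the last term in (4) is $\sigma^2R^{2(2-p)}/(\mu^2K)$, which is the noise term in (1).

The upper bounds use the following schedule. Set $\lambda=1/(p-1)$ if $p>1$. Let $S$ be the largest integer with $A\kappa^24^{S/\lambda}\le K$, where $A$ is a large constant depending on $\lambda$. If $S<1$, use a sufficiently small constant stepsize. Otherwise, split the $K$ iterations into stages $s=1,\dots,S$ whose lengths $n_s$ are, up to rounding, proportional to $\omega_s$, where
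$$\omega_s=\frac1{\min\{s,\,S+1-s\}^2},\qquad\text{and set}\qquad \alpha_k=\frac{160\,(2^{-s}R)^{2-p}}{\mu\,n_s}\ \text{ in stage }s.\tag{5}$$
The first stages are long so that one sample rarely causes a large displacement. The last stages are long so that ordinary fluctuations are averaged out.

Comparing the two exponents in (4) gives the following threshold.

**Corollary 3.3.** *Let $1<p<2$ and fix the other parameters. Then $\mathcal E_K=O(K^{-1/(p-1)})$ if and only if $1/p+1/q\le1$.*

No algorithm with $K$ oracle calls improves on $K^{-1/(p-1)}$ in the worst case (Appendix B.2). The term of order $K^{1-q}$, by contrast, is a limitation of the method, as the next result shows.

**Proposition 3.4.** *Let Assumptions 2.1–2.3 hold with $1<p<2$ and $q=2$. The schedule above gives*
$$\mathbb E[\mathrm{dist}^{p-1}(u_K,U^*)]\lesssim\frac{D+\sigma}{\mu\sqrt K}.$$
*If the solution is unique, one can select from the outputs of $\lfloor4/(p-1)\rfloor+1$ independent runs a point with mean-square error $\lesssim\big((D^2+\sigma^2)/(\mu^2K)\big)^{1/(p-1)}$.*

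### 3.2 Convergence Rates for an Unknown Horizon

Now one infinite stepsize sequence must serve every $K$. In the upper bounds, the constants $a$, $b$, $\theta$ and those in $O(\cdot)$ depend only on $p,q,\mu,R,D,\sigma$ and the target exponent. The lower bounds in parts (b) hold on one fixed problem, even if the stepsizes are tuned to it.

**Theorem 3.5 (compact sets).** *Let $\lambda_c=\min\{q-1,2/p\}$.*

*(a) Let Assumptions 2.1–2.3 hold, and let $U$ have diameter at most $R$. For suitable $a,b>0$, the stepsizes $\alpha_k=a/(k+b)$ give $\mathbb E[\mathrm{dist}^2(u_K,U^*)]=O(K^{-\lambda_c})$. When $(p,q)=(1,3)$, the bound has an extra factor $\log^2K$.*

*(b) For every $\lambda>\lambda_c$ there is $r>q$ with the following property. On Example 2.4 with $U=[0,1]$ and Pareto noise of index $r$, every deterministic stepsize sequence has $\limsup_{K}K^\lambda\,\mathbb E[u_K^2]=\infty$.*

On unbounded sets we use the Robbins–Monro conditions, as do Vankov et al. (2023, Theorem 3.3):
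$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{6}$$

**Theorem 3.6 (linear growth).** *Let $\eta=(q-2)/(2-p)$ and $\lambda_u=\min\{\eta/2,\ 2\eta/(2+p\eta)\}$.*

*(a) Let Assumptions 2.1–2.3 hold with $q>2$, and let $\lambda<\lambda_u$. For suitable $a,b>0$ and $\theta\in(1/2,1)$, the stepsizes $\alpha_k=a/(k+b)^\theta$ give $\mathbb E[\mathrm{dist}^2(u_K,U^*)]=O(K^{-\lambda})$.*

*(b) For every $\lambda>\lambda_u$ there is $r>q$ with the following property. On Example 2.4 with $U=[0,\infty)$ and Pareto noise of index $r$, every deterministic sequence satisfying (6) has $\limsup_KK^\lambda\,\mathbb E[u_K^2]=\infty$.*

*(c) Let the stepsizes satisfy (6), and let $\delta_K>0$ tend to zero. There is a symmetric noise with variance at most $1$ for which Example 2.4 with $U=[0,\infty)$ has $\mathbb E[u_K^2]/\delta_K\to\infty$.*

Part (c) separates $p<2$ from $p=2$, where linear growth and finite variance give the rate $O(1/K)$ (Vankov et al., 2023, Theorem 3.5).

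## 4 Discussion

For $1\le p<2$, the mean-square rate of the Popov method is set by two competing demands on the stepsizes. They must be small enough to suppress ordinary fluctuations, and their remaining sum must be large enough to repair a rare large sample. Table 1 gives the best compromise in each of three settings.

The lower bounds involving $q$ concern the last iterate with deterministic stepsizes. They do not cover clipping, adaptive stepsizes or averaging. Three finer questions remain open: the exact transient term for $p=1$ in Theorem 3.2, the logarithm at $(p,q)=(1,3)$ in Theorem 3.5, and whether stepsizes violating (6) can improve the exponent in Theorem 3.6.

## A Upper Bounds

In both appendices $\mu=R=1$, so $D\ge1$, $\kappa=D+\sigma$ and $w_0\le1$.

### A.1 Proof of Lemma 3.1

Write $\alpha=\alpha_k$, $\gamma=\gamma_k$, $w=w_k$, $d=\mathrm{dist}(u_k,U^*)$ and $\delta=\|h_k-u_k\|$. Let $y$ be the projection of $u_k$ onto $U^*$. Since $P_U$ is nonexpansive and $\alpha_{k+1}\le8\alpha$,
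$$w_{k+1}\le W:=\big(\|u_k-y-\alpha\Phi_k\|^2+64\alpha^2\|\Phi_k\|^2\big)^{1/2}.$$
The quantity $W$ differs from its value at $e_k=0$ by at most $9\alpha\|e_k\|$. Hence $\zeta_k=W-\mathbb E_kW$ has the stated moment bound. It remains to bound $\mathbb E_kW$.

Assumption 2.2 and Young's inequality give
$$-2\alpha\langle F(h_k),u_k-y\rangle\le-2\alpha\,\mathrm{dist}^p(h_k,U^*)+\tfrac12\delta^2+2\alpha^2\|F(h_k)\|^2.$$
Since $\mathrm{dist}(h_k,U^*)\le\sqrt2\,w$, we also have
$$\mathbb E_k\|\Phi_k\|^2\le\|F(h_k)\|^2+\sigma^2\le\kappa^2(1+2w^2).$$
Expanding $W^2$ therefore yields
$$\mathbb E_kW^2\le(1+2\gamma)w^2+\gamma-\Delta,\qquad \Delta=\tfrac12\delta^2+2\alpha\,\mathrm{dist}^p(h_k,U^*).$$
Either $\delta\ge w/3$, or $\mathrm{dist}(h_k,U^*)\ge d-\delta\ge0.6\,w$. Thus $\Delta\ge\min\{w^2/18,\ \alpha w^p/2\}$. Condition (3), with $\kappa\ge1$ and $p\ge1$, implies
$$\alpha\le c_0\rho^{2-p},\qquad\gamma\le67c_0\alpha\rho^p\le67c_0^2\rho^2,\qquad\gamma\le67c_0^2.$$

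If $w<\rho/2$, these bounds give $\mathbb E_kW^2\le\rho^2$, so $\mathbb E_kW\le\rho$.

If $w\ge\rho/2$, they give $\alpha w^p/2\le c_0w^2\le w^2/18$ and $\gamma\le268c_0\alpha w^p\le\alpha w^p/4$. So $\mathbb E_kW^2\le(1+2\gamma)w^2-\alpha w^p/4$. Jensen's inequality and $\sqrt{w^2+t}\le w+t/(2w)$ now give
$$\mathbb E_kW\le(1+\gamma)w-\tfrac18\alpha w^{p-1}\le(1+\gamma)w-\tfrac1{16}\alpha\rho^{p-1}.\qquad\square$$

### A.2 Auxiliary Results

In this subsection we assume
$$\alpha_{k+1}\le8\alpha_k\ \text{ for }k<K,\qquad\kappa^2\sum_{k<K}\alpha_k^2\le c_0.\tag{7}$$
Then $\Pi_k=\prod_{i<k}(1+\gamma_i)$ lies in $[1,2]$ for $k\le K$. Put $v_k=w_k/\Pi_k$ and $Y_k=\zeta_k/\Pi_{k+1}$, so that $\mathrm{dist}(u_K,U^*)\le2v_K$. For an integer interval $I=[i,j)\subseteq[0,K)$, let
$$M_I=\max_{i\le n\le j}\Big|\sum_{k=i}^{n-1}Y_k\Big|.$$

**Lemma A.1.** *(a) If (3) holds for all $k\in I=[i,j)$, then*
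$$v_j\le\max\Big\{v_i-\frac{\rho^{p-1}}{32}\sum_{k\in I}\alpha_k,\ \rho\Big\}+2M_I.$$

*(b) Let $I_1,\dots,I_S$ be consecutive intervals that partition $[k_0,K)$, and let $\rho_s=2^{-s}\rho_0$. Suppose that (3) holds on $I_s$ with $\rho=\rho_s$, and that $\sum_{k\in I_s}\alpha_k\ge160\rho_s^{2-p}$. Then*
$$v_K\le3\rho_S+(v_{k_0}-3\rho_0)_++2\sum_{s=1}^S(M_{I_s}-\rho_s)_+.\tag{8}$$

*Proof.* (a) Dividing Lemma 3.1 by $\Pi_{k+1}$ gives
$$v_{k+1}\le\max\{v_k-\alpha_k\rho^{p-1}/32,\ \rho\}+Y_k.$$
Hence $y_n=v_n-\sum_{k=i}^{n-1}Y_k$ satisfies $y_{n+1}\le\max\{y_n-\alpha_n\rho^{p-1}/32,\ \rho+M_I\}$. Iterate this inequality and use $v_j\le y_j+M_I$.

(b) Write $I_s=[k_{s-1},k_s)$ and $X_s=(v_{k_s}-3\rho_s)_+$. We have $v_{k_{s-1}}\le6\rho_s+X_{s-1}$, and the amount subtracted in (a) is at least $5\rho_s$. So $v_{k_s}\le\rho_s+X_{s-1}+2M_{I_s}$, which implies $X_s\le X_{s-1}+2(M_{I_s}-\rho_s)_+$. Summing over $s$ proves (8). $\square$

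We use the following inequality of Burkholder (1973, Theorem 21.1). For martingale differences $Y_k$ and $t\ge2$,
$$\mathbb E\max_n\Big|\sum_{k<n}Y_k\Big|^t\le C_t\Big(\mathbb E\Big(\sum_k\mathbb E_kY_k^2\Big)^{t/2}+\sum_k\mathbb E|Y_k|^t\Big).$$

**Lemma A.2.** *For $\rho>0$ and $N\ge q/2$,*
$$\mathbb E(M_I-\rho)_+^2\le C_{q,N}\Big[\rho^{2-q}\sigma^q\sum_{k\in I}\alpha_k^q+\rho^{2-2N}\Big(\sigma^2\sum_{k\in I}\alpha_k^2\Big)^N\Big].\tag{9}$$

*Proof.* Write $Y_k=Y_k'+Y_k''$, where $Y_k'$ and $Y_k''$ are the conditionally centered versions of $Y_k\mathbf 1\{|Y_k|\le\rho\}$ and $Y_k\mathbf 1\{|Y_k|>\rho\}$. Let $M'$ and $M''$ be the corresponding maxima, so that $(M_I-\rho)_+\le(M'-\rho)_++M''$.

By Doob's inequality, $\mathbb E(M'')^2\le4\rho^{2-q}\sum_I\mathbb E|Y_k|^q$.

For the other part, $(M'-\rho)_+^2\le\rho^{2-2N}(M')^{2N}$. Apply Burkholder's inequality with $t=2N$, using
$$\mathbb E_k(Y_k')^2\le(18\sigma\alpha_k)^2,\qquad\mathbb E|Y_k'|^{2N}\le4^N\rho^{2N-q}(18\sigma\alpha_k)^q.$$
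Adding the two estimates gives (9). $\square$

For the interval $I_s$ and radius $\rho_s$, denote the two terms in the brackets of (9) by $H_s$ and $L_s$. Minkowski's inequality applied to (8) gives
$$\big(\mathbb E[v_K^2]\big)^{1/2}\le3\rho_S+\big(\mathbb E(v_{k_0}-3\rho_0)_+^2\big)^{1/2}+C'_{q,N}\sum_{s=1}^S\big(\sqrt{H_s}+\sqrt{L_s}\big).\tag{10}$$

### A.3 Proof of the Upper Bounds in Theorem 3.2

A sufficiently small constant stepsize satisfies (7), and (3) with $\rho=1$. Lemma A.1(a) then gives $v_K\le1+2M_{[0,K)}$, so $\mathbb E[v_K^2]\lesssim1$ by Doob's inequality. This proves $\mathcal E_K\lesssim1$. It also settles the case $S<1$, in which $K\lesssim\kappa^2$.

Let $S\ge1$. Set $k_0=0$, $\rho_s=2^{-s}$ and $\varepsilon=\rho_S$. By the definition of $S$,
$$\varepsilon^2\lesssim(\kappa^2/K)^\lambda,\qquad\kappa\,\varepsilon^{-1/\lambda}\le\sqrt K,\qquad S\lesssim\log K.$$

*The schedule is admissible.* We have $\Omega=\sum_s\omega_s<4$. For $A$ large, $K\omega_s/\Omega\ge A4^{S/\lambda}/(4S^2)\ge3$. Round each number $K\omega_s/\Omega$ up or down to an integer $n_s$ so that $\sum_sn_s=K$. Then $n_s\ge K\omega_s/6$ and $n_s\le8n_{s+1}$. With $\alpha_K=\alpha_{K-1}$, the first part of (7) follows.

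Let $x_s=\kappa^2\alpha_k/\rho_s^p$ for $k$ in stage $s$. Since $p-1\le1/\lambda$,
$$x_s=\frac{160\,\kappa^24^{s(p-1)}}{n_s}\le\frac{960}A\,(j+1)^2\,4^{-j/\lambda},\qquad j=S-s.\tag{11}$$
Choose $A$ so that the right side is at most $c_0/160$ for all $j\ge0$. Then (3) holds in each stage. Moreover,
$$\kappa^2\sum_{k\in I_s}\alpha_k^2=160\rho_s^2x_s,\tag{12}$$
which gives the second part of (7). Thus (10) applies, and its middle term vanishes because $v_0\le1$.

*The terms $L_s$.* Take $N=q+\lambda$. By (11) and (12),
$$\sum_s\sqrt{L_s}\lesssim\sum_s\rho_sx_s^{N/2}\lesssim\varepsilon\sum_{j\ge0}(j+1)^N\,2^{j(1-N/\lambda)}\lesssim\varepsilon.$$

*The terms $H_s$.* From (5),
$$H_s\lesssim\sigma^q\rho_s^{2-q(p-1)}(K\omega_s)^{1-q}.$$
If $q(p-1)<2$, the power of $\rho_s$ decays geometrically in $s$, while $1/\omega_s\le s^2$. Hence $\sum_s\sqrt{H_s}\lesssim(\sigma^qK^{1-q})^{1/2}$.

If $q(p-1)\ge2$, then $q>2$. Using $\rho_s\ge\varepsilon$ and $\sigma\varepsilon^{1-p}\le\sqrt K$, we get $H_s\lesssim\varepsilon^2K^{1-q/2}S^{2q}$. Since $S\lesssim\log K$, it follows that $\sum_s\sqrt{H_s}\lesssim\varepsilon$.

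In both cases $\mathbb E[v_K^2]\lesssim(\kappa^2/K)^\lambda+\sigma^qK^{1-q}$. Undoing the normalization gives the stated bounds. $\square$

### A.4 Proof of Proposition 3.4

Let $t=p-1=1/\lambda\in(0,1)$. If $S<1$, the first claim follows from $\mathbb E[v_K^2]\lesssim1$ and $K\lesssim\kappa^2$. Otherwise, Doob's inequality and (12) give
$$\mathbb E(M_{I_s}-\rho_s)_+^t\le\rho_s^{t-2}\,\mathbb E[M_{I_s}^2]\lesssim\rho_s^tx_s.$$
By (8), (11) and subadditivity of $z\mapsto z^t$,
$$\mathbb E[v_K^t]\lesssim\varepsilon^t\sum_{j\ge0}(j+1)^22^{-jt}\lesssim\kappa/\sqrt K.$$

For the second claim we use the selection rule of Nemirovski and Yudin (1983). Among the $\ell$ outputs, choose the one that is the center of the smallest closed ball containing more than half of them.

Suppose more than half of the outputs are within distance $z$ of the solution. Then the chosen ball has radius at most $2z$ and contains one of these outputs, so the error is at most $3z$. By independence and Markov's inequality,
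$$\mathbb P(\text{error}>3z)\le\min\Big\{1,\ 2^\ell\big(C\kappa K^{-1/2}z^{-t}\big)^{\ell/2}\Big\}.$$
Since $t\ell/2>2$, integrating against $z\,dz$ gives mean-square error $\lesssim(\kappa^2/K)^{1/t}$. $\square$

### A.5 Proof of Theorems 3.5(a) and 3.6(a)

Let $\alpha_k=a(k+b)^{-\theta}$ with $1/2<\theta\le1$. Given $a$, choose $b$ so large that $\kappa^2\alpha_0\le c_0$ and $\kappa^2\sum_{k\ge0}\alpha_k^2\le c_0$. Then (7) holds for every $K$. Lemma A.1(a) with $\rho=1$ shows that $\mathbb E[v_K^2]$ is bounded, so it suffices to consider large $K$.

Define $\varepsilon$ by $c_0\varepsilon^p=\kappa^2\alpha_{\lceil K/2\rceil}$, so that $\varepsilon=\Theta(K^{-\theta/p})$. On the window $[K/2,K)$ we have $\alpha_k=\Theta(\varepsilon^p)$, and (3) holds for every $\rho\ge\varepsilon$.

Working backward from $K$, form consecutive intervals for the radii $\rho=\varepsilon,2\varepsilon,4\varepsilon,\dots$. Each is the shortest interval whose stepsizes sum to at least $160\rho^{2-p}$. Since $\alpha_k\le c_0\rho^{2-p}$, that sum is at most $161\rho^{2-p}$. Stop when the next interval does not fit in the window, and call its radius $\rho_0$. This produces the setting of Lemma A.1(b) with $\rho_S=\varepsilon$, and
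$$160(\rho_0/2)^{2-p}\le\sum_{K/2\le k<K}\alpha_k\le\frac{161}{1-2^{p-2}}\,\rho_0^{2-p}.\tag{13}$$
In particular, $\rho_0^{2-p}=\Theta(K^{1-\theta})$ and $S=O(\log K)$.

Take $N=q+1$. Then $L_s=O(\rho_s^2(\varepsilon/\rho_s)^{pN})$ with $pN>2$, so $\sum_s\sqrt{L_s}=O(\varepsilon)$.

Next, $H_s=O(H(\rho_s))$, where $H(\rho)=\varepsilon^{p(q-1)}\rho^{4-p-q}$. The endpoint values are
$$H(\varepsilon)=\varepsilon^{2+(p-1)(q-2)},\qquad H(\rho_0)=O(\rho_0^{2-q}K^{1-q\theta}).$$
If $q\ne4-p$, the sum $\sum_s\sqrt{H(\rho_s)}$ is geometric and is controlled by its endpoints. If $q=4-p$, it equals $S\sqrt{H(\varepsilon)}$, which is $O(\varepsilon)$ unless $(p,q)=(1,3)$. Thus (10) gives
$$\mathbb E[v_K^2]=O\Big(K^{-2\theta/p}+\rho_0^{2-q}K^{1-q\theta}+\mathbb E(v_{k_0}-3\rho_0)_+^2\Big),\tag{14}$$
with an extra factor $\log^2K$ when $(p,q)=(1,3)$.

*Theorem 3.5(a).* Take $\theta=1$. The middle sum in (13) tends to $a\log2$. So for $a$ large we have $1\le\rho_0=O(1)$ for all large $K$. Since $U$ has diameter at most $1$, we have $v_{k_0}\le\sqrt2$, and the last term in (14) vanishes. The remaining terms are $O(K^{-2/p}+K^{1-q})$.

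*Theorem 3.6(a).* Take $a=1$ and $\theta<1$, so that $\rho_0\to\infty$. Lemma A.1(a) with $\rho=1$ gives $v_{k_0}\le1+2M_{[0,k_0)}$. For $\rho_0\ge1$, Lemma A.2 then gives
$$\mathbb E(v_{k_0}-3\rho_0)_+^2\le4\,\mathbb E(M_{[0,k_0)}-\rho_0)_+^2=O(\rho_0^{2-q})=O(K^{-\eta(1-\theta)}).$$
Since $q\theta>1$, the exponent in (14) is at least $\min\{2\theta/p,\ \eta(1-\theta)\}$.

If $p\eta>2$, the choice $\theta=p\eta/(2+p\eta)$ makes this equal to $2\eta/(2+p\eta)=\lambda_u$. If $p\eta\le2$, it tends to $\eta/2=\lambda_u$ as $\theta\downarrow1/2$. The possible logarithm is absorbed because $\lambda<\lambda_u$. $\square$

## B Lower Bounds

### B.1 A Large Sample Near the End

**Lemma B.1.** *Let $U=[0,1]$, $u_0=1$ and $0\le F\le1$, and let $\Phi_k=F(h_k)+\xi_k$ with symmetric noise. Let $j_0$ be the smallest $j\ge0$ with $\sum_{j<k<K}\alpha_k<1/8$, and put $a_k=\min\{\alpha_k,1\}$. Then*
$$\mathbb P(u_K\ge1/8)\ge\frac14\min\Big\{1,\ \sum_{k=j_0}^{K-1}\mathbb P(a_k|\xi|\ge2)\Big\}.\tag{15}$$
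*Moreover, if $\sum_{k=j_0}^{K-1}a_k<1/8$, then $\mathbb P(u_K\ge1/8)\ge1/2$.*

*Proof.* Let $Z_j=\sum_{k=j}^{K-1}\alpha_k\xi_k$, with $Z_K=0$. Let $E$ be the event that $|Z_j|\ge1/4+\alpha_j$ for some $j\in[j_0,K)$. On $E$, let $\tau$ be the largest such $j$. Outside $E$, let $\tau=j_0$.

Suppose $u_K<1/8$. Whenever $u_{j+1}<1$, the update (2) implies $u_j\le u_{j+1}+\alpha_j+\alpha_j\xi_j$. Backward induction gives
$$u_j\le u_K+\sum_{k=j}^{K-1}\alpha_k+Z_j<\tfrac14+\alpha_j+Z_j\qquad\text{for }\tau\le j<K.\tag{16}$$
The induction continues down to $\tau$ because, for $j>\tau$, we have $\alpha_j<1/8$ and $Z_j<1/4+\alpha_j$, so $u_j<3/4$.

On $E$, inequality (16) and $u_\tau\ge0$ force $Z_\tau>0$. Hence $u_K\ge1/8$ on $E\cap\{Z_\tau<0\}$. Reversing the signs of all samples preserves their joint law, the event $E$ and the index $\tau$. Therefore
$$\mathbb P(u_K\ge1/8)\ge\mathbb P(E\cap\{Z_\tau<0\})=\tfrac12\mathbb P(E).$$

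Outside $E$, we have $\alpha_k|\xi_k|=|Z_k-Z_{k+1}|<1+\alpha_k$, and hence $a_k|\xi_k|<2$, for every $k\in[j_0,K)$. By independence, $\mathbb P(E)\ge1-e^{-x}\ge\frac12\min\{1,x\}$, where $x$ is the sum in (15). This proves (15).

Finally, suppose $\sum_{k=j_0}^{K-1}a_k<1/8$. Then $j_0=0$ and $\alpha_0<1/8$. Outside $E$, (16) would give $u_0<3/4$, which is false. So $u_K\ge1/8$ also holds outside $E$, and its probability is at least $1/2$. $\square$

### B.2 Proof of the Lower Bounds in Theorem 3.2

We give three constructions. The first proves the lower bound in (b), and the largest of the three bounds gives the one in (a).

*The term $\sigma^qK^{1-q}$.* Take $F\equiv1$ on $[0,1]$ and $u_0=1$. Assumption 2.2 holds because $u\ge u^p$. Fix any stepsizes. By Lemma B.1 we may assume that $\sum_{k=j_0}^{K-1}a_k\ge1/8$.

Arrange these numbers as $a_{(1)}\ge a_{(2)}\ge\cdots$. Since $\sum_{n\le K}n^{-1/q}\le2K^{1-1/q}$, some $n$ satisfies
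$$a_{(n)}\ge\tfrac1{16}K^{1/q-1}n^{-1/q}.$$
Put $J=2/a_{(n)}$. Let $\xi$ be symmetric on $\{-J,0,J\}$ with $\mathbb P(|\xi|=J)=\min\{1,(\sigma/J)^q\}$. Then $\mathbb E|\xi|^q\le\sigma^q$, and at least $n$ terms in (15) equal $\mathbb P(|\xi|=J)$. Hence
$$\mathbb E[u_K^2]\ge2^{-8}\min\{1,\ (\sigma/32)^qK^{1-q}\}.$$

*The term $(\sigma^2/K)^{1/(p-1)}$, for $p>1$.* On $U=[-1/2,1/2]$, with $u_0=0$, consider
$$F_\pm(u)=\mathrm{sign}(u\mp\varepsilon)\,|u\mp\varepsilon|^{p-1}.$$
Add centered Gaussian noise whose standard deviation $\sigma_0\asymp\sigma$ is chosen so that its $q$-th absolute moment is $\sigma^q$. Set $\varepsilon=\min\{1/2,\ (\sigma_0/(2\sqrt K))^{1/(p-1)}\}$.

Both problems are admissible, and $|F_+-F_-|\le2\varepsilon^{p-1}$. For any algorithm with $K$ oracle calls, the chain rule bounds the Kullback–Leibler divergence between the two transcripts by $2K\varepsilon^{2p-2}/\sigma_0^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So on one of the two problems the error is at least $\varepsilon$ with probability at least $1/4$.

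*The term $(D^2/K)^{1/(p-1)}$, for $p>1$.* Use no noise. Let $m=2K$ and $\varepsilon=\frac12\min\{1,(D/\sqrt m)^{1/(p-1)}\}$. Let $U$ be the ball of radius $\varepsilon$ around $u_0=0$ in $\mathbb R^m$. Put $c=\varepsilon/\sqrt m$ and $u^*=(c,\dots,c)$.

For $x\in U$, let $d=\|x-u^*\|$, and let $j$ be the index of the last nonzero coordinate of $x$, with $j=0$ for $x=0$. If $j<K$, set
$$F(x)=d^{p-2}\big(x_1-c,\ \dots,\ x_j-c,\ -(m-j)c,\ 0,\dots,0\big).$$
Otherwise set $F(x)=d^{p-2}(x-u^*)$, with $F(u^*)=0$.

In all cases $\langle F(x),x-u^*\rangle=d^p$ and $\|F(x)\|\le\sqrt m\,d^{p-1}\le D$. So $U^*=\{u^*\}$ and the problem is admissible. By induction, $u_k$ and $h_k$ are supported on the first $k$ coordinates for $k\le K$. Therefore $\|u_K-u^*\|^2\ge\varepsilon^2/2$. $\square$

### B.3 A Fast Rate Forces Small Stepsizes

Write $T_K=\sum_{k<K}\alpha_k$. In Example 2.4 we have $F\ge0$, so
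$$h_k\le u_k+\alpha_k(-\xi_{k-1})_+\qquad\text{for }k\ge1.\tag{17}$$

**Lemma B.2.** *Consider Example 2.4, on either set, with Pareto noise of index $r>2$. Suppose $\mathbb E[u_k^2]=O(k^{-\lambda})$ for some $\lambda>0$. If $\lambda<2/p$, then $T_K=O(K^{1-\lambda p/2})$. If $\lambda>2/p$, then $\sum_k\alpha_k<\infty$.*

*Proof.* Put $\varepsilon_k=k^{-\lambda/2}$. The event $\{\xi_{k-1}>0,\ u_k\le1,\ \xi_k<0\}$ has probability at least $1/4-o(1)$. On it, (17) gives $F(h_k)\le1$, while $\xi_k\le-4$. So $u_{k+1}\ge\min\{1,3\alpha_k\}$ on this event, which forces $\alpha_k=O(\varepsilon_k)$.

Now (17) gives $\mathbb E[h_k^2]=O(\varepsilon_k^2)$. By the Jensen and Cauchy–Schwarz inequalities, for large $k$,
$$\mathbb E[F(h_k)]\le1,\qquad\mathbb E[u_kF(h_k)]=O(\varepsilon_k^p).$$

Let $g(x)=\min\{x_+,1\}^2$, so that $g\circ P_U=g$. For $y\in\mathbb R$ and $t,x,z\ge0$,
$$g(y-t)\ge g(y)-2ty_+,$$
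$$\tfrac12\big[g(x+z)+g(x-z)\big]\ge g(x)+\tfrac12\min\{z,\tfrac12\}^2-3z\,\mathbf 1\{x>\tfrac12\}.$$
The first inequality holds because $g'\le2y_+$ almost everywhere on $(-\infty,y]$. For the second, there are three cases:

- If $x\le1/2$ and $x+z\le1$, the left side is at least $x^2+z^2/2$.
- If $x\le1/2$ and $x+z>1$, the left side is at least $1/2$.
- If $x>1/2$, use that $g$ is $2$-Lipschitz.

Apply the first inequality with $y=u_k-\alpha_k\xi_k$ and $t=\alpha_kF(h_k)$. Apply the second with $x=u_k$ and $z=\alpha_k|\xi_k|$, using the symmetry of $\xi_k$. Since $\mathbb P(u_k>1/2)=O(\varepsilon_k^2)$, we obtain
$$\mathbb Eg(u_{k+1})\ge\mathbb Eg(u_k)+\tfrac12\mathbb E\min\{\alpha_k|\xi|,\tfrac12\}^2-\alpha_k^2\,\mathbb E|\xi|-C\alpha_k\varepsilon_k^p.$$
As $\alpha_k\to0$, the two middle terms together equal $(\frac12\mathbb E\xi^2-\mathbb E|\xi|-o(1))\alpha_k^2$. Because $|\xi|\ge4$, this is at least $\alpha_k^2$ for large $k$.

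Sum over $n\le k<2n$ and put $T=T_{2n}-T_n$. Then
$$\frac{T^2}n\le\sum_{k=n}^{2n-1}\alpha_k^2=O\big(n^{-\lambda}+Tn^{-\lambda p/2}\big),$$
so $T=O(n^{(1-\lambda)/2}+n^{1-\lambda p/2})$. If $\lambda<2/p$, the second exponent is positive and is the larger one. If $\lambda>2/p$, both exponents are negative. Summing over dyadic $n$ completes the proof. $\square$

### B.4 Proof of Theorem 3.5(b)

Choose $r>q$ with $\lambda>\min\{r-1,2/p\}$. Suppose that some stepsize sequence gives $\mathbb E[u_K^2]=O(K^{-\lambda})$.

For Pareto noise, $\mathbb P(a_k|\xi|\ge2)\ge a_k^r$. By Lemma B.1, $\sum_{k=j_0}^{K-1}a_k\ge1/8$ for large $K$. Hölder's inequality then gives $\sum_{k=j_0}^{K-1}a_k^r\ge8^{-r}K^{1-r}$, and (15) implies $\lambda\le r-1$.

Hence $\lambda>2/p$, and Lemma B.2 gives $\sum_k\alpha_k<\infty$. Fix $j$ with $\sum_{k>j}\alpha_k<1/8$. For every $K>j$ we have $j_0\le j$, so (15) gives $\mathbb P(u_K\ge1/8)\ge a_j^r/4$. This contradicts $\mathbb E[u_K^2]\to0$. $\square$

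### B.5 Proof of Theorem 3.6(b) and (c)

**Lemma B.3.** *Consider Example 2.4 on $[0,\infty)$ with finite-variance noise and stepsizes satisfying (6). Put $B=1+2\sup_k\alpha_k/\alpha_0$ and*
$$z_K=\max\Big\{2,\ \mathbb E|\xi|,\ \frac2{\alpha_0}(2BT_K)^{1/(2-p)}\Big\}.$$
*Then, for $K\ge1$,*
$$\mathbb E[u_K^2]\ge\frac{\alpha_0^2}{32}\,\mathbb E\big[\xi^2\mathbf 1\{|\xi|\ge z_K\}\big].$$

*Proof.* Condition on $\xi_0=-z$ with $z\ge z_K$. Let $\bar u_k$ be the conditional mean of $u_k$, and let $M=\max_{1\le k\le K}\bar u_k$. Then $M\ge u_1\ge\alpha_0z/2$.

By (17) and $z\ge\mathbb E|\xi|$, the conditional mean of $h_k$ is at most $M+z\sup_i\alpha_i\le BM$ for $1\le k\le K$. Projection onto $[0,\infty)$ does not decrease its argument, and $F$ is concave. Therefore
$$\bar u_{k+1}\ge\bar u_k-\alpha_kBM^{p-1}\qquad\text{for }1\le k<K.$$
Sum this from an index at which $M$ is attained. Since $M^{2-p}\ge2BT_K$,
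$$\bar u_K\ge M-BT_KM^{p-1}\ge M/2\ge\alpha_0z/4.$$
The claim follows from Jensen's inequality and the symmetry of $\xi_0$. $\square$

*Part (b).* Write $\eta_r=(r-2)/(2-p)$. Since $\lambda_u<2/p$, we may decrease $\lambda$ and assume $\lambda_u<\lambda<2/p$. By continuity, choose $r>q$ with
$$\lambda>\min\{\eta_r/2,\ 2\eta_r/(2+p\eta_r)\}.$$
Suppose that stepsizes satisfying (6) give $\mathbb E[u_K^2]=O(K^{-\lambda})$. For Pareto noise of index $r$, Lemma B.3 gives $\mathbb E[u_K^2]\ge c\,T_K^{-\eta_r}$ for some $c>0$ and all large $K$.

Square summability gives $T_K=O(\sqrt K)$, so $\lambda\le\eta_r/2$. Lemma B.2 gives $T_K=O(K^{1-\lambda p/2})$, so $\lambda\le\eta_r(1-\lambda p/2)$, that is, $\lambda\le2\eta_r/(2+p\eta_r)$. Together these contradict the choice of $r$.

*Part (c).* If the noise has variance at most $1$, then $\mathbb E|\xi|\le1$, so the nondecreasing sequence $z_K$ does not depend on its law. Put $b_K=\min\{1,\sup_{j\ge K}\sqrt{\delta_j}\}$, which decreases to zero.

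For each $K\ge1$, split the mass $(b_K-b_{K+1})/z_K^2$ equally between $z_K$ and $-z_K$. These masses total at most $1/4$, and we place the remainder at $0$. The resulting law satisfies
$$\mathbb E[\xi^2]=b_1\le1,\qquad\mathbb E\big[\xi^2\mathbf 1\{|\xi|\ge z_K\}\big]\ge b_K.$$
By Lemma B.3, $\mathbb E[u_K^2]\ge\alpha_0^2\sqrt{\delta_K}/32$ for all large $K$. Hence $\mathbb E[u_K^2]/\delta_K\to\infty$. $\square$
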